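\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\f}{\varphi}
\newcommand{\de}{\partial}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title[High critical points of chi-fields]{High Critical Points of
Chi-Fields on Closed Manifolds: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

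\begin{abstract}
We give a short proof of the theorem of Marinucci and Stecconi on the maxima
of chi-fields. The setting is a closed Riemannian manifold, with i.i.d.\
centered Gaussian components of class $\mC^2$ that have unit variance and
induce the metric. Above a high threshold, the expected numbers of maxima,
critical points and connected components agree with the expected Euler
characteristic, up to a super-exponentially small error. The proof rests on
one observation: adding a small multiple of a second derivative to such a
Gaussian field lowers its variance. We also show that the excursion
probability has the same expansion if and only if no two distinct points have
correlation $\pm1$, a condition missing from the original preprint.

\smallskip
\noindent\emph{AMS subject classification (2020 MSC)}: 60G60, 60G15, 53C65,
58K05.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

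\subsection{Background}
A smooth Gaussian field that exceeds a high level typically does so on a
single small ball, around a single maximum. As a consequence its excursion
probability, for which there is usually no closed formula, is very close to
the expected Euler characteristic of the excursion set, for which there is
one. The monographs \cite{Pit96}, \cite{AT07} and \cite{AW09} present three
approaches to this principle. For chi-square fields, local maxima and Euler
characteristics were studied by Worsley \cite{Wor94}. More recently, with a
view to polarization data in Cosmology, Marinucci and Stecconi
\cite[Theorem~6]{MS24} gave an exact formula for the expected number of maxima
of a chi-field on a compact manifold. They also linked this number, at high
thresholds, to the topology of the excursion set and to the excursion
probability.

\subsection{Motivations}
The proof in \cite{MS24} lifts the chi-field to a Gaussian field on a larger
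manifold and then invokes three substantial theorems. These are the formula for
the expected Euler characteristic \cite{TA03}, the validity of the Euler
characteristic heuristic \cite{TTA05} (both in the form given in \cite{AT07}),
and Gayet's estimates for the number of critical points of each index
\cite{Gay22}. The last ones are stated for more regular fields with a
non-degenerate Hessian law, and the lifted field never has such a law when
there are three or more degrees of freedom.

The main difficulty lies with pairs of nearby points. In \cite{TTA05}, and
also in the more elementary direct method of Aza\"is and Wschebor \cite{AW08},
one regresses the field on its value and gradient at a point, and divides the
residual by one minus the correlation. The quotient is singular on the
diagonal, and its supremum has to be controlled. This concerns the excursion
probability; the Betti numbers are treated by a separate estimate in
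\cite{Gay22}. Our aim is to get all the error bounds from one lemma and two
variance computations, with no singular field and no estimate of determinants
index by index.

\subsection{Discussion of Main Results}
Throughout, $(M,g)$ is a smooth Riemannian manifold of dimension $m\ge1$. It is
\emph{closed}, that is, compact and (as is implicit in \cite{MS24}) without
boundary. The next two definitions come from \cite{MS24}.

\begin{definition}\label{def:normal}
A centered Gaussian field $X$ on $M$ with $\mC^2$ paths is \emph{normal} if
$\E X(p)^2=1$ and $\E|d_pX(u)|^2=|u|^2$ for all $p\in M$ and $u\in T_pM$. If
$Y=(X_1,\dots,X_k)$ consists of $k\ge1$ independent copies of $X$, then
$f_k:=|Y|$ is the \emph{regular chi-field with $k$ degrees of freedom induced
by $X$}.
\end{definition}

\begin{definition}\label{def:D}
Let $H_pX$ be the Riemannian Hessian of $X$, written in an orthonormal basis.
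Let $B$ be a $(k-1)\times m$ matrix of i.i.d.\ standard Gaussian variables,
independent of $X$. We set
\[
\tilde H:=\begin{pmatrix}H_pX&B^T\\ B&-X(p)I_{k-1}\end{pmatrix},\qquad
D^t_k([H_pX]):=\E\Big[|\det\tilde H|\,1_{\{\tilde H<0,\ X(p)\ge t\}}\Big],
\]
where $\tilde H<0$ means that $\tilde H$ is negative definite.
\end{definition}

For $t>0$, let $C_t$ be the set of critical points of $f_k$ with value at least
$t$. For $t\ge0$, let $\mu_t(A,f_k)$ be the number of local maxima in
$A\subset M$ with value at least $t$. For the set $\{f_k\ge t\}$, we denote by
$b$ the sum of the Betti numbers, by $b_0$ the number of components, by
$b_0(\,\cdot\,;\mathbb B^m)$ the number of components homeomorphic to a closed
$m$-ball, and by $\chi$ the Euler characteristic. The standard Gaussian density
is $\phi$. The Hermite polynomials $\He_j$ and the Lipschitz--Killing
curvatures $\mL_j$ are recalled in Section~\ref{sec:notations}.

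A function of $t$ is \emph{negligible} if it is
$O(\exp(-(\frac12+\delta)t^2))$ as $t\to+\infty$, for some $\delta>0$. We write
$\approx$ between two functions whose difference is negligible.

We begin with the case that arises in Cosmology.

\begin{thm}\label{thm:sphere}
Let $X_1,X_2$ be i.i.d.\ centered isotropic Gaussian fields of class $\mC^2$ on
$\Sp^2$, with unit variance and $\E\|d_pX_i\|^2=2r^2>0$. Let
$f_2=(X_1^2+X_2^2)^{1/2}$. Then
\[
\E\mu_t(\Sp^2,f_2)\approx\big(2+2r^2\He_2(t)\big)\sqrt{2\pi}\,\phi(t).
\]
In particular, the ratio of the two sides is $1+O(e^{-\delta t^2})$ for some
$\delta>0$.
\end{thm}

This is a special case of the main theorem.

\begin{thm}\label{thm:main}
Let $f_k$ be the regular chi-field induced by a normal field $X$ on the closed
manifold $M$.
\begin{enumerate}
\item[(i)] For every $t\ge0$ and every Borel set $A\subset M$,
\[
\E\mu_t(A,f_k)=
\frac{1}{2^{\frac{m+k-3}{2}}\pi^{\frac{m-1}{2}}\Gamma(\frac k2)}
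\int_A D^t_k([H_pX])\,dM(p),
\]
and $D^t_k([H_pX])$ depends on $X$ only through the law of $H_pX$.
\item[(ii)] We have
\begin{equation}\label{eq:chain}
\begin{aligned}
\E\mu_t(M,f_k)&\approx\E\#C_t\approx\E b(f_k\ge t)\approx\E b_0(f_k\ge t)\\
&\approx\E b_0(f_k\ge t;\mathbb B^m)\approx\E\chi(f_k\ge t),
\end{aligned}
\end{equation}
and, for every $t>0$,
\begin{equation}\label{eq:EC}
\E\chi(f_k\ge t)=\sum_{j=0}^{m+k-1}
\frac{\mL_j(M\times\Sp^{k-1})}{(2\pi)^{j/2}}\,\He_{j-1}(t)\phi(t).
\end{equation}
\item[(iii)] We have $\PP(\max_Mf_k\ge t)\approx\E\mu_t(M,f_k)$ if and only if
\begin{equation}\label{eq:sep}
|\E[X(p)X(q)]|<1\qquad\text{for all }p\ne q.
\end{equation}
\end{enumerate}
\end{thm}

\begin{remark}
Theorem~\ref{thm:main} is \cite[Theorem~6]{MS24} with one correction: there the
equivalence in (iii) is asserted without \eqref{eq:sep}, and in that form it is
false. For instance, let $X(p)=\langle\xi,p\rangle$ on $\Sp^m$, with $\xi$ a
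standard Gaussian vector. Then $f_k$ is even, so that
$\E\mu_t(M,f_k)\ge2\,\PP(\max f_k\ge t)$. Part (iii) proves the equivalence in
every case in which it holds, and parts (i) and (ii) do not need
\eqref{eq:sep}. Theorem~\ref{thm:sphere} is \cite[Theorem~4]{MS24} with the
constant term $-2$ corrected to $+2$, which is also the sign in
\cite[Theorem~6]{MS24}. All our references to \cite{MS24} are to the arXiv
version.
\end{remark}

The idea of the proof is the following. A normal field $\f$ has covariance $-1$
with its second derivative in any unit direction $u$. Hence, for small
$\varepsilon>0$ and for $y$ close to $x$, the variable
\begin{equation}\label{eq:idea}
\f(x)+\varepsilon H_y\f(u,u)
\end{equation}
has variance less than $1$. Outside an event of negligible probability it
therefore stays below $t$, for all such $x,y,u$ at once. This forces $\f$ to be
strictly concave on a neighborhood of fixed radius of the whole set
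$\{\f\ge t\}$, and then all the counts in \eqref{eq:chain} are equal.

The use of \eqref{eq:idea} is our contribution, and we do not know it from the
literature. The other ingredients are known. The lift, and the proof of (i),
are those of \cite{MS24}. The lift is also classical in the study of extremes
\cite{Pit96}, and so is the use of $\f(x)+\f(y)$ for distant points, which
belongs to the double sum method. Our proof of \eqref{eq:EC} condenses the
computation of \cite{TA03}; we include it to cover $\mC^2$ fields with a
degenerate Hessian law. The predominance of maxima at high levels appears in
\cite{AD02} and \cite{Gay22}. The statement closest to our concavity property
is due to Cheng \cite[Theorem~3.5]{Che26}, who proves concavity near a high
peak of a non-degenerate Euclidean chi-square field, under the Palm
distribution of that peak.

\subsection{Plan of the paper}
Section~\ref{sec:setting} states the classical tools and computes the
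covariances of a normal field. Section~\ref{sec:exact} introduces the lift and
proves (i). Section~\ref{sec:high} proves \eqref{eq:chain} and (iii), and ends
with the computation of \eqref{eq:EC} and the case of the sphere.

\section{Setting and Background}\label{sec:setting}

In this section $\f$ is any normal field on a closed Riemannian manifold
$(N,g)$ of dimension $n$.

\subsection{Notations}\label{sec:notations}
We write $\dist$ for the Riemannian distance, which is $+\infty$ between
different components. If $\gamma\sim\mathcal N(0,1)$, the monic Hermite
polynomials satisfy
\begin{equation}\label{eq:hermite}
\E\,\He_j(s+\gamma)=s^j,\qquad
\int_t^\infty\He_j(s)\phi(s)\,ds=\He_{j-1}(t)\phi(t)\qquad(j\ge0).
\end{equation}
For $j=0$ the second identity is the definition of $\He_{-1}$.

Let $R_{abcd}$ be the curvature tensor in an orthonormal basis, with the sign
for which $R_{abab}$ is a sectional curvature. For
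$a,b\in\{1,\dots,n\}^{2l}$ put $\delta^a_b:=\det(\delta_{a_ib_j})_{i,j}$. The
Lipschitz--Killing curvatures of \cite[Section~7.6]{AT07} are, in this
notation,
\begin{equation}\label{eq:LK}
\mL_{n-2l}(N):=\frac{1}{(8\pi)^l\,l!}\int_N\kappa_l\,dN,\qquad
\kappa_l:=\sum_{a,b}\delta^a_b\prod_{i=1}^lR_{a_{2i-1}a_{2i}b_{2i-1}b_{2i}},
\end{equation}
and $\mL_j(N):=0$ when $n-j$ is odd. Note that $\kappa_0=1$ and that $\kappa_1$
is twice the scalar curvature.

\subsection{Classical tools}
Apart from Wick's formula for Gaussian moments, we use three general results.

\subsubsection{The Borell--TIS inequality}
Let $Z$ be a continuous centered Gaussian field on a compact metric space, with
variance at most $\sigma^2$ everywhere. Then $\E\max Z<\infty$ and
\begin{equation}\label{eq:BTIS}
\PP(\max Z\ge t)\le\exp\Big(-\frac{(t-a)^2}{2\sigma^2}\Big)
\qquad\text{whenever }t\ge a\ge\E\max Z,
\end{equation}
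see \cite[Theorem~2.1.1]{AT07}. In particular the $\mC^2$ norm of $\f$ has all
moments. So the covariances of $\f$ and of its first two derivatives are
continuous, and we may differentiate under the expectation.

\subsubsection{The Kac--Rice formula}
Almost surely all critical points of $\f$ are non-degenerate
\cite[Proposition~2.1]{AAL25}. Their number is integrable and, for every
bounded Borel function $\alpha$ on $N\times\mC^2(N)$,
\begin{equation}\label{eq:KR}
\E\sum_{x:\,d_x\f=0}\alpha(x,\f)=\frac1{(2\pi)^{n/2}}\int_N
\E\big[\,|\det H_x\f|\,\alpha(x,\f)\,\big|\,d_x\f=0\big]\,dN(x),
\end{equation}
where the conditioning is by Gaussian regression. For continuous $\alpha$ this
is \cite[Theorems~6.2 and~6.4]{AW09}, applied in charts to $d\f$. It extends to
Borel $\alpha$ because each side integrates $\alpha$ against a finite measure.
These results require only that the Gaussian field $d\f$ be $\mC^1$ and have a
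non-degenerate law at each point.

\subsubsection{Morse theory}\label{sec:morse}
Let $t$ be a regular value of $h\in\mC^2(M)$. Suppose that $\{h\ge t\}$
contains exactly $c$ critical points $p_1,\dots,p_c$, all non-degenerate. Then
\begin{equation}\label{eq:morse}
b(h\ge t)\le c,\qquad \chi(h\ge t)=\sum_{i=1}^c\sgn\det(-H_{p_i}h).
\end{equation}
If all the $p_i$ are local maxima, then $\{h\ge t\}$ is homeomorphic to a
disjoint union of $c$ closed $m$-balls. See \cite[Sections~3--5]{Mil63} for
smooth $h$. The $\mC^2$ case follows, because a $\mC^2$-small perturbation
preserves the number and the indices of these critical points, as well as the
homeomorphism type of $\{h\ge t\}$. This stability also shows that the counts
in \eqref{eq:chain} are measurable.

\subsection{Normal fields}
The following identities are classical, see \cite[Section~12.2]{AT07}. We check
that two derivatives are enough for them.

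\begin{lemma}\label{lem:jet}
Fix $x\in N$ and an orthonormal basis of $T_xN$. Put $\gamma=\f(x)$ and
$H=H_x\f$. Then $d_x\f$ is a standard Gaussian vector independent of
$(\gamma,H)$, and
\[
\E[\gamma H]=-I_n,\qquad \E[H_{ac}H_{bd}-H_{ad}H_{bc}]=R_{abcd}.
\]
\end{lemma}

\begin{proof}
Use normal coordinates centered at $x$, and denote partial derivatives of $\f$
by subscripts. Differentiating $\E\f^2=1$ and $\E[\f_a\f_b]=g_{ab}$ gives
$\E[\f\f_a]=0$, $\E[\f\f_{ab}]=-g_{ab}$ and
\[
\E[\f_a\f_{bc}]=\tfrac12(\de_bg_{ac}+\de_cg_{ab}-\de_ag_{bc})=:\Gamma_{a,bc}.
\]
At $x$ we have $g_{ab}=\delta_{ab}$, $\Gamma_{a,bc}=0$ and $\f_{ab}=H_{ab}$.
This proves everything except the last identity. Next,
\[
\f_{ac}\f_{bd}-\f_{ad}\f_{bc}=\de_c(\f_a\f_{bd})-\de_d(\f_a\f_{bc})
\]
holds for smooth functions. By mollification it holds for $\mC^2$ functions, in
the sense of distributions. Pairing with a test function and taking
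expectations, we obtain
\[
\E[\f_{ac}\f_{bd}-\f_{ad}\f_{bc}]=\de_c\Gamma_{a,bd}-\de_d\Gamma_{a,bc}.
\]
Both sides are continuous, so they agree at $x$, where the right-hand side is
$R_{abcd}$.
\end{proof}

\section{An exact formula for local maxima}\label{sec:exact}

From now on $N:=M\times\Sp^{k-1}$ with the product metric, $n:=m+k-1$, and
\[
\f(p,v):=v^TY(p).
\]

\begin{lemma}\label{lem:lift}
The field $\f$ is normal on $N$, and at $x=(p,v)$ the pair $(\f(x),H_x\f)$ has
the law of the pair $(X(p),\tilde H)$ of Definition~\ref{def:D}. For $t>0$, the
map $p\mapsto x=(p,Y(p)/|Y(p)|)$ is a bijection from $C_t$ onto the set of
critical points of $\f$ with value at least $t$. At corresponding points,
$\f(x)=f_k(p)$ and
\begin{equation}\label{eq:schur}
\det(-H_x\f)=f_k(p)^{k-1}\det(-H_pf_k),\qquad H_x\f<0\iff H_pf_k<0.
\end{equation}
\end{lemma}

\begin{proof}
Let $z=(u,w)\in T_pM\times v^\perp$, and let $Bu$ be the projection of
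$d_pY(u)$ on $v^\perp$. Differentiating along the geodesic with velocity $z$,
we find
\begin{align*}
d_x\f(z)&=v^Td_pY(u)+w^TY(p),\\
H_x\f(z,z)&=v^TH_pY(u,u)+2w^TBu-\f(x)|w|^2.
\end{align*}
In an orthonormal basis of $\R^k$ that starts with $v$, the components of $Y$
are again independent copies of $X$. This gives the first sentence of the
lemma.

The point $x$ is critical with value $s>0$ exactly when $Y(p)=sv$ and
$v^Td_pY=0$. When $Y(p)=sv$ with $s>0$, differentiating $f_k=|Y|$ gives
\[
f_k(p)=s,\qquad d_pf_k=v^Td_pY,\qquad
H_pf_k(u,u)=v^TH_pY(u,u)+|Bu|^2/s.
\]
The bijection follows. Moreover $H_x\f(z,z)=H_pf_k(u,u)-s\,|w-Bu/s|^2$, which
yields \eqref{eq:schur}.
\end{proof}

By Lemma~\ref{lem:jet}, the conditioning in \eqref{eq:KR} can be dropped when
$\alpha$ depends only on $(x,\f(x),H_x\f)$. The choice
$\alpha=1_{\{\f(x)=t\}}$ shows that a given $t>0$ is almost surely a regular
value of $\f$. By Lemma~\ref{lem:lift}, almost surely $t$ is then a regular
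value of $f_k$ and all points of $C_t$ are non-degenerate. Thus
Section~\ref{sec:morse} applies to $\{f_k\ge t\}$, through the $\mC^2$ function
$f_k^2$ at level $t^2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $t>0$. Apply \eqref{eq:KR} with $\alpha$ the indicator of
$\{p\in A,\ \f(x)\ge t,\ H_x\f<0\}$. By Lemma~\ref{lem:lift},
\[
\E\mu_t(A,f_k)=\frac{\vol(\Sp^{k-1})}{(2\pi)^{n/2}}\int_AD^t_k([H_pX])\,dM(p),
\]
and $\vol(\Sp^{k-1})=2\pi^{k/2}/\Gamma(k/2)$ gives the stated constant. The
case $t=0$ follows by monotone convergence. Indeed, a local maximum with value
$0$ would force $X_1$ to vanish at a point of a fixed countable dense set,
which has probability zero. Finally, since $\E X(p)^2=1$ and
$\E[X(p)H_pX]=-I_m$, the law of $H_pX$ determines that of $(X(p),\tilde H)$.
\end{proof}

\begin{remark}
The same argument counts all critical points; we shall not need this below. Put
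$W_p=H_pX+X(p)I_m$, which is independent of $X(p)$. Given $X(p)=s>0$, we have
$|\det\tilde H|=s^{k-1-m}|\det(B^TB+sW_p-s^2I_m)|$. Also,
$\vol(\Sp^{k-1})(2\pi)^{-(k-1)/2}s^{k-1}\phi(s)$ is the density of a chi
variable $\chi_k$, which we take independent of $(W_p,B)$. Hence, for all
$k\ge1$ and $t>0$,
\[
\E\#C_t=\frac1{(2\pi)^{m/2}}\int_M
\E\Big[\frac{1_{\{\chi_k\ge t\}}}{\chi_k^{m}}
\big|\det(B^TB+\chi_kW_p-\chi_k^2I_m)\big|\Big]dM(p).
\]
In \cite[Theorems~3 and~16]{MS24} the factor $\chi_k^{-m}$ is averaged
separately. For $k>m$ this can be done, but $\chi_k$ must then be replaced by
$\chi_{k-m}$ in the remaining expectation.
\end{remark}

\section{High-threshold asymptotics}\label{sec:high}

All the error terms come from the following lemma.

\begin{lemma}\label{lem:key}
Let $T$ be a compact metric space and let $Z=L\f$, where
$L\colon\mC^2(N)\to\mC^0(T)$ is linear and continuous. If $\Var Z(\tau)<1$ for
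every $\tau\in T$, then
\[
\PP(\max Z\ge t)\approx0\qquad\text{and}\qquad
\E\big[\#C_t\,1_{\{\max Z\ge t\}}\big]\approx0.
\]
\end{lemma}

\begin{proof}
By compactness, $\Var Z\le\sigma^2$ for some $\sigma\in(0,1)$. The first claim
is then \eqref{eq:BTIS}. Given $d_x\f=0$, the field $Z$ has the law of
\[
Z^x(\tau):=Z(\tau)-\langle c_x(\tau),d_x\f\rangle,\qquad
c_x(\tau):=\E[Z(\tau)\,d_x\f].
\]
We have $\Var Z^x+|c_x|^2=\Var Z\le\sigma^2$. Hence $\Var Z^x\le\sigma^2$ and
$\E\max Z^x\le a:=\E\max Z+\sqrt n$, so \eqref{eq:BTIS} applies to every $Z^x$
with the same $a$ and $\sigma$. Now use \eqref{eq:KR} with
$\alpha=1_{\{\max Z\ge t\}}$, and H\"older's inequality with exponents
$\frac1{1-\sigma}$ and $\frac1\sigma$. The moments of $\det H_x\f$ are bounded
in $x$ and are not affected by the conditioning. Thus there is a constant $K$
such that, for $t\ge a$,
\[
\E\big[\#C_t\,1_{\{\max Z\ge t\}}\big]
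\le K\sup_{x\in N}\PP(\max Z^x\ge t)^\sigma
\le K\exp\Big(-\frac{(t-a)^2}{2\sigma}\Big).
\]
This is negligible because $\sigma<1$.
\end{proof}

\subsection{The connection with Betti numbers}
We prove \eqref{eq:chain}. Let $\Lambda$ be the maximum of
$\E[H_y\f(u,u)^2]$ over all $y\in N$ and all unit vectors $u\in T_yN$. It is
positive, since $\E[\f(y)H_y\f(u,u)]=-1$. For $x\in N$ and such $y,u$, set
\[
Z_1(x,y,u):=\f(x)+\Lambda^{-1}H_y\f(u,u).
\]
When $x=y$,
\[
\Var Z_1\le1-\frac2\Lambda+\frac{\Lambda}{\Lambda^2}=1-\frac1\Lambda.
\]
By uniform continuity there is $\rho>0$, smaller than the diameter of $N$, such
that $\Var Z_1<1$ whenever $\dist(x,y)\le\rho$. We restrict $Z_1$ to this
compact set, so that Lemma~\ref{lem:key} applies to it. On the event
$\{\max Z_1<t\}$, the definition of $Z_1$ gives
\begin{equation}\label{eq:concave}
\f(x)\ge t\ \text{ and }\ \dist(x,y)\le\rho\quad\Longrightarrow\quad H_y\f<0.
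\end{equation}

Let $Q_t$ be any of the six random counts in \eqref{eq:chain}. By
\eqref{eq:morse}, $|Q_t|\le\#C_t$ almost surely. On $\{\max Z_1<t\}$, every
point of $C_t$ is a non-degenerate maximum, by \eqref{eq:concave} and
\eqref{eq:schur}. Then $\{f_k\ge t\}$ is a disjoint union of $\#C_t$ balls, and
$Q_t=\#C_t$. Therefore
\[
\E|Q_t-\#C_t|\le2\,\E\big[\#C_t\,1_{\{\max Z_1\ge t\}}\big]\approx0,
\]
which proves \eqref{eq:chain}.\qed

\subsection{The connection with excursion probabilities}
We prove (iii). For $x=(p,v)$ and $y=(q,w)$ in $N$, set
\[
Z_2(x,y):=\frac{\f(x)+\f(y)}2,\qquad\text{so that}\qquad
\Var Z_2(x,y)=\frac{1+v^Tw\;\E[X(p)X(q)]}2.
\]

\subsubsection{Sufficiency}
Under \eqref{eq:sep} this variance is less than $1$ whenever $x\ne y$. We
restrict $Z_2$ to the compact set $\{\dist(x,y)\ge\rho\}$, so that
Lemma~\ref{lem:key} applies to it.

Suppose that $\max Z_1<t$ and $\max Z_2<t$, and that $x\neq y$ are critical
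points of $\f$ with values at least $t$. Since $\f(x)+\f(y)\ge2t$, we must have
$\dist(x,y)<\rho$. By \eqref{eq:concave}, $\f$ has negative second derivative
along a minimizing geodesic from $x$ to $y$. Its first derivative then cannot
vanish at both ends, a contradiction.

On this event, therefore, $\#C_t\le1$, that is,
$\#C_t=1_{\{\max f_k\ge t\}}$. Since $\#C_t\ge1_{\{\max f_k\ge t\}}$ always,
\[
0\le\E\#C_t-\PP\big(\max_Mf_k\ge t\big)
\le\sum_{i=1}^2\E\big[\#C_t\,1_{\{\max Z_i\ge t\}}\big]\approx0.
\]
We conclude by \eqref{eq:chain}.

\subsubsection{Necessity}
If \eqref{eq:sep} fails at $p\ne q$, then $Y(q)=\pm Y(p)$ almost surely, with a
fixed sign. Fix $v$ and put $x=(p,v)$ and $x'=(q,\pm v)$, so that
$\f(x)=\f(x')$ almost surely. By Lemma~\ref{lem:jet}, the function
$y\mapsto\E[\f(x)\f(y)]$ has a non-degenerate maximum at $x$, with value $1$.
So we can choose a small geodesic sphere $S$ around $x$, separating $x$ from
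$x'$, on which $Z_3(y):=\frac12(\f(x)+\f(y))$ has variance less than $1$.

If $\f(x)\ge t>\max_SZ_3$, then $\f<t$ on $S$. Hence $\f$ has a local maximum
with value at least $t$ on each side of $S$, and $\mu_t(M,f_k)\ge2$. It follows
that
\begin{align*}
\E\mu_t(M,f_k)-\PP\big(\max_Mf_k\ge t\big)&\ge\PP\big(\mu_t(M,f_k)\ge2\big)\\
&\ge\PP(\f(x)\ge t)-\PP\big(\max_SZ_3\ge t\big).
\end{align*}
The last term is negligible by Lemma~\ref{lem:key}. The term
$\PP(\f(x)\ge t)$ is asymptotic to $\phi(t)/t$, so it is not.\qed

\subsection{The expected Euler--Poincar\'e characteristic}
We prove \eqref{eq:EC}. With the notation of Lemma~\ref{lem:jet}, formulas
\eqref{eq:morse}, \eqref{eq:schur} and \eqref{eq:KR} give
\begin{equation}\label{eq:signed}
\E\chi(f_k\ge t)=\frac1{(2\pi)^{n/2}}\int_N
\E\big[\det(-H)\,1_{\{\gamma\ge t\}}\big]\,dN.
\end{equation}
The matrix $W:=H+\gamma I_n$ is independent of $\gamma$. So
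$\E[\det(-H)\mid\gamma]=P(\gamma)$, where $P(s):=\E\det(sI_n-W)$ is a
polynomial. Let $e_i$ be the expected sum of the principal $i\times i$ minors
of $-H$, with $e_0=1$. Then
\[
\E P(s+\gamma)=\E\det(sI_n-H)=\sum_{j=0}^ne_{n-j}\,s^j.
\]
By \eqref{eq:hermite} this means that $P=\sum_je_{n-j}\He_j$, and hence
\begin{equation}\label{eq:expansion}
\E\big[\det(-H)\,1_{\{\gamma\ge t\}}\big]
=\sum_{j=0}^ne_{n-j}\,\He_{j-1}(t)\phi(t).
\end{equation}

Since $H$ is centered Gaussian, $e_i=0$ for odd $i$. For $i=2l$, we expand
\[
e_{2l}=\frac1{(2l)!}\sum_{a,b}\delta^a_b\,
\E\big[H_{a_1b_1}\cdots H_{a_{2l}b_{2l}}\big]
\]
by Wick's formula. The symbol $\delta^a_b$ is unchanged when $a$ and $b$ are
permuted in the same way, so the $(2l)!/(2^ll!)$ pairings all contribute as
much as $\{1,2\},\dots,\{2l-1,2l\}$. The symbol changes sign when $b_1$ and
$b_2$ are exchanged, so $\E[H_{a_1b_1}H_{a_2b_2}]$ may be replaced by its
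antisymmetric part in $(b_1,b_2)$. By Lemma~\ref{lem:jet}, that part is
$\frac12R_{a_1a_2b_1b_2}$. Doing the same for each pair, we get
$e_{2l}=\kappa_l/(4^ll!)$. By \eqref{eq:LK},
\[
\int_Ne_{n-j}\,dN=(2\pi)^{(n-j)/2}\mL_j(N)\qquad(0\le j\le n).
\]
Together with \eqref{eq:signed} and \eqref{eq:expansion}, this gives
\eqref{eq:EC} and completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:sphere}}
By isotropy, $X_1$ is a normal field on the round sphere $r\Sp^2$ of radius
$r$. The manifold $N=r\Sp^2\times\Sp^1$ has volume $8\pi^2r^2$ and scalar
curvature $2/r^2$. So \eqref{eq:LK} gives $\mL_3=8\pi^2r^2$, $\mL_1=4\pi$ and
$\mL_0=\mL_2=0$. By Theorem~\ref{thm:main}(ii),
\[
\E\mu_t(\Sp^2,f_2)\approx
\Big(\frac{4\pi}{(2\pi)^{1/2}}+\frac{8\pi^2r^2}{(2\pi)^{3/2}}\He_2(t)\Big)\phi(t)
=\big(2+2r^2\He_2(t)\big)\sqrt{2\pi}\,\phi(t).
\]
The same computation applies to every normal field on $r\Sp^2$, isotropic or
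not.\qed

\end{document}
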